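# Minimal Information Elicitation Mechanisms for Statistical Estimation in Small Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner wants to estimate a Gaussian mean, or fit a linear regression, from data held by strategic agents. It cannot verify their reports and does not know their common prior. Kong, Schoenebeck, Tao and Yu gave two informed truthful mechanisms for each problem in dimension $d$. The first is minimal (one point per agent) but needs an infinite population. The second is non-minimal and needs $3d+3$ agents, or $3d+6$ for regression. They asked whether a minimal mechanism can work for a small group. We show that it can:

- For mean estimation, three agents suffice in every dimension, and the sample mean is recovered exactly.
- For linear regression, $d+3$ agents suffice. Each reports one real number, and the least squares estimate is recovered exactly.

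Both numbers are optimal among minimal mechanisms that ask continuous questions and recover these estimates exactly. The two mechanisms assign questions privately and at random. With more agents, we obtain the same incentive and exactness guarantees from fixed public questions. We also give a finite-population mechanism for mean estimation that asks each agent only for his signal or only for his posterior mean.

## 1 Introduction

When a learner pays for data that it cannot check, each payment must be computed from the other agents' reports. If the agents share a prior that the learner does not know, asking only for the data fails, because an agent's beliefs about his peers do not separate his observation from his prior. The reports must therefore carry some information about the prior. We study how little extra must be asked, and of how few agents.

Kong, Schoenebeck, Tao and Yu [7] posed this problem for Gaussian mean estimation and linear regression. They sought the following properties under a non-trivial prior.

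**Informed truthful:** Honesty is a strict equilibrium, no equilibrium has higher welfare, and equilibria that ignore the data do strictly worse or do not exist.

**Minimal:** Each report is one point of the signal space, though not necessarily the agent's own signal.

**Small group:** The guarantees hold for a small finite population.

**Detail-free:** The payments do not use the prior.

Their Proxy BTS mechanism gives up the third property, and their disagreement mechanism gives up the second. Whether all four can be combined is the first open question of [7, Sect. 7].

**Our Contributions** We answer this question affirmatively for both problems.

- The **finite Proxy BTS** asks the same two questions as Proxy BTS and is informed truthful with $2d+9$ agents.
- The **masking mechanism** asks each agent for his signal plus an offset that depends on the prior. The offsets cancel in the sufficient statistic, so the mechanism is *exact*. It needs three agents for mean estimation and $d+3$ for regression. For any chosen $\varepsilon>0$, all offsets are zero with probability at least $1-\varepsilon$.
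- A **rigidity lemma** shows that, up to relabeling, every exact minimal mechanism with continuous questions asks for signals plus cancelling offsets. Matching lower bounds follow.

Every mechanism in the table is detail-free and informed truthful.

| | Agents | Reals per report | Aggregation |
|---|---|---|---|
| *Mean estimation* | | | |
| Proxy BTS [7] | $\infty$ | $d$ | in the limit |
| Disagreement [7] | $3d+3$ | $2d+1$ | all signals |
| Finite Proxy BTS (Thm. 3.1) | $2d+9$ | $d$ | all but $d+3$ signals |
| Masking (Thm. 4.1) | **3, optimal** | $d$ | exact |
| Masking, fixed questions (Thm. 4.6) | $d+4$ | $d$ | exact |
| *Linear regression* | | | |
| Proxy BTS [7] | $\infty$ | $1$ or $d+1$ | in the limit |
| Disagreement [7] | $3d+6$ | $d+3$ | all signals |
| Masking (Thm. 6.1) | **$d+3$, optimal** | $1$ | exact |
| Masking, fixed questions (Thm. 6.2) | $(d+2)(d+5)/2$ | $1$ | exact |

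As in the mechanisms of [7], payments are unbounded and may be negative, and other informative equilibria may tie with truth-telling in welfare.

**Structure of the paper** Section 2 gives the model and a payment rule shared by all our mechanisms. Sections 3 and 4 treat mean estimation, Section 5 proves the impossibility results, and Section 6 treats regression.

### 1.1 Related work

**Peer prediction** Miller, Resnick and Zeckhauser [9] elicit signals when the prior is known. Prelec's Bayesian truth serum (BTS) [12] is detail-free, but needs a large population and two reports per agent. Small-population variants include [6, 17], and Riley [14] makes the prediction report optional for discrete signals. Informed truthfulness is due to Shnayder et al. [16].

The closest later work is by Schoenebeck and Yu [15], whose detail-free mechanisms use three agents with one type of report each. Two agents report signals, and the third forecasts a peer's report and revises that forecast. They obtain strong truthfulness for finite signals, which we do not claim, and a weaker guarantee for continuous ones. However, a forecast is a distribution rather than a point of the signal space, and the forecaster is not asked for her signal. Our reports are simultaneous single points, and the masking mechanism uses every signal in its estimate.

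**Continuous signal space** Radanovic and Faltings [13] elicit a continuous signal together with a forecast distribution. Chen, Shen and Zheng [2] acquire data sets using a prior known to the mechanism. Song et al. [18] score Gaussian forecasts using publicly calibrated noise levels.

**Techniques** Cancelling masks are standard in secure aggregation [1], where they hide information. Ours transmit it. We decode them by correlating a response with a random perturbation, as in one-point gradient estimation [4]. Charging a score to an uninvolved agent, and excluding oblivious equilibria by a discontinuous payment on a null event, both follow [7]. The proxy in Section 3 has the form of Palley and Soll's pivoting estimator [11], and we compute its coefficient from the classical integral formula for the matrix geometric mean [8].

## 2 Preliminaries

There are $n$ agents, and agent $i$ has a signal $s_i\in\mathbb R^k$ and a public nonzero feature vector $\phi_i$. In mean estimation, $k=d$ and $\phi_i=1$. In regression, $k=1$ and $\phi_i\in\mathbb R^{d+1}$.

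### 2.1 Prior and Posterior

A *Gaussian common prior* is a triple $P=(m,\Sigma,T)$ with $m\in\mathbb R^d$ and $\Sigma,T$ positive definite. The state is $\mu\sim\mathcal N(m,\Sigma)$, and $s_i=\mu+\epsilon_i$ with independent errors $\epsilon_i\sim\mathcal N(0,T)$. Put
$$\kappa=(\Sigma^{-1}+T^{-1})^{-1}T^{-1},\qquad K=\kappa^{-1},\qquad b=(I-K)m .$$
Gaussian conditioning gives, for $j\ne i$,
$$t_i:=\mathbb E[\mu\mid s_i]=\mathbb E[s_j\mid s_i]=m+\kappa(s_i-m),\qquad s_i=Kt_i+b. \tag{1}$$
The matrix $\kappa T$ is symmetric positive definite. Hence $\kappa$ is diagonalizable with positive eigenvalues, and
$$\kappa T\kappa^\top=\kappa^2T. \tag{2}$$

### 2.2 Game Theory Basics

**Definition 2.1 (Minimal mechanism).** The mechanism draws a seed $\omega$ from a public distribution, independently of the state and signals. It shows agent $i$ only a *label* $q_i=q_i(\omega)$, and asks him for a point $\pi_i(q_i,P,s_i)\in\mathbb R^k$. The agents simultaneously report $\mathbf r=(r_1,\dots,r_n)$, with $r_i\in\mathbb R^k$, and agent $i$ receives $M_i(\omega,\mathbf r)$.

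The questions are *fixed* if the labels are constants. They are *continuous* if each $\pi_i(q_i,\cdot,\cdot)$ is continuous in the prior's parameters and the signal.

Payments do not take $P$ as an input, so these mechanisms are detail-free. The minimal mechanism of [7, Remark 3.2] also asks different agents different questions, chosen by coin flips. Definition 2.1 additionally lets these choices be correlated, a freedom that Theorems 3.1, 4.6 and 6.2 do not use.

Some regularity is needed for minimality to be meaningful, since a Borel bijection packs any finite list of reals into one. All our questions are continuous, and affine in the signal.

A *strategy* maps $(q_i,P,s_i)$ to a distribution over reports. It is *truth-telling* if it reports $\pi_i(q_i,P,s_i)$, and *oblivious* if it does not depend on $s_i$. A profile is a *Bayes Nash equilibrium* if, for every $i$ and almost every $(q_i,s_i)$, each possible report has a finite conditional expected payment and agent $i$ almost surely picks a maximizer. It is *strict* if that maximizer is unique. The *welfare* is $\mathbb E\sum_iM_i$.

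### 2.3 Mechanism Design Goals

**Definition 2.2 ([7, Definition 2.10]).** A mechanism is *strictly truthful* if truth-telling is a strict equilibrium under every prior in the family. It is *informed truthful* if, in addition, truth-telling maximizes welfare and every oblivious equilibrium pays each agent strictly less than truth-telling. The last condition holds in particular if there is no oblivious equilibrium.

**Definition 2.3.** A mechanism is *exact* if some function of $\omega$ and the truthful reports equals $\sum_i\phi_is_i^\top$ for every seed, prior and signal profile. It is *fully revealing* if the whole signal profile can be recovered in this way.

Under every prior, the posterior of the state depends on the signals only through $\sum_i\phi_is_i^\top$. This statistic also determines the sample mean, or the least squares estimate. The strongest reading of "optimal estimator" in [7] is full revelation. We show that this is impossible for strictly truthful minimal mechanisms with continuous questions, but attainable with probability $1-\varepsilon$.

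### 2.4 From Unbiased Proxies to Payments

Suppose each agent $i$ has a *proxy*
$$Y_i=\sum_{h\ne i}Y_i^h(\omega,\mathbf r)\in\mathbb R^k,$$
where $Y_i^h$ depends on neither $r_i$ nor $r_h$. We say that $Y_i^h$ is *charged to* agent $h$.

Let $\gamma(t)=1-1/v$ if $t$ is rational with least positive denominator $v$, and let $\gamma(t)=0$ otherwise. Write $r_{i,a}$ for the $a$-th coordinate of $r_i$, and set $r_{n+1}=r_1$. We pay
$$M_i=2\langle r_i,Y_i\rangle-\|r_i\|^2+\|r_{i+1}\|^2-2\sum_{j\ne i}\langle r_j,Y_j^i\rangle+(\mathbb 1_{i=1}-\mathbb 1_{i=3})\,\gamma(r_{1,1}-r_{2,1}). \tag{3}$$
The first two terms are a quadratic score, and the next two balance the budget. The last plays the role of the tie penalty in [7]: it serves only to exclude oblivious equilibria. Remark 4.4 gives a simpler alternative for mean estimation.

**Lemma 2.4.** *Let $n\ge3$, and let the labels take finitely many values. Suppose that under truth-telling, for every prior:*

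1. *$\|r_i\|^2$ and $(1+\|r_i\|)\|Y_i^h\|$ are integrable;*
2. *$\mathbb E[Y_i\mid q_i,s_i]=\pi_i(q_i,P,s_i)$;*
3. *the law of $r_{2,1}$ given $(\omega,s_1)$ has no atoms.*

*Then the mechanism with payments (3) is informed truthful.*

*Proof.* **Strictly truthful:** The only terms of $M_i$ that involve $r_i$ are the first two and, for $i=1$, the last. Against truthful peers, condition 3 makes the last term vanish almost surely whatever agent 1 reports. By condition 2, reporting $x$ instead of $\pi_i$ therefore lowers the conditional expected payment by exactly $\|x-\pi_i\|^2$.

**Truth-telling has the maximum welfare:** The payments sum to zero for all reports.

**Informed truthful:** Suppose there is an oblivious equilibrium. Then $(\omega,\mathbf r)$ is independent of the signals. Every report has a finite expected payment, so $\mathbb E[Y_i\mid q_i]$ exists. Agent 2's unique best response is $\mathbb E[Y_2\mid q_2]$, and hence $r_2$ takes finitely many values.

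Fix a label of agent 1 that has positive probability. Up to a constant, his expected payment for reporting $x$ is
$$U(x)=-\|x-x^*\|^2+\sum_z p_z\,\gamma(x_1-z),$$
where $x^*=\mathbb E[Y_1\mid q_1]$ and $(p_z)$ is the finitely supported conditional law of $r_{2,1}$. Let $\bar p>0$ be the largest mass that this law gives to a coset of $\mathbb Q$. Since $\gamma<1$ and $\gamma$ vanishes off $\mathbb Q$, we have $U(x)<\bar p$ for every $x$.

Now let $x\to x^*$, with $x_1$ running through distinct points of a coset of mass $\bar p$. For each $z$ in that coset, the numbers $x_1-z$ are distinct bounded rationals, so their denominators tend to infinity. Thus $U(x)\to\bar p$. Agent 1 has no best response, a contradiction. ∎

## 3 The Finite Proxy Bayesian Truth Serum

We first answer the open question using only the two questions of Proxy BTS.

**Theorem 3.1.** *For Gaussian common priors on $\mathbb R^d$ and $n\ge2d+9$, Algorithm 1 is minimal, has fixed questions, and is informed truthful. It asks $d+3$ agents for their posterior means and all other agents for their signals.*

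Averaging the reported signals gives error covariance $T/(n-d-3)$, compared with $T/n$ from all signals.

By (1), $s_i=t_i+K(t_i-\mathbb E[t_j\mid s_i])$ for $j\neq i$, so the task is to estimate $K$. No agent reports both $s_j$ and $t_j$, so we extract $K$ from the covariances $T$ and $\kappa T\kappa^\top$ of the two kinds of report. Proxy BTS does this with square roots of sample covariances, which is only asymptotically correct. We remove the bias by mixing the two samples at a random angle.

The *contrasts* of vectors $v_1,\dots,v_N$ are the $N-1$ vectors $\sum_jO_{\ell j}v_j$, where the rows of $O$ form a fixed orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^N$.

> **Algorithm 1** Finite Proxy BTS
>
> 1. Ask agents $1,\dots,d+3$ for $t_i$. Ask each agent in $S=\{d+4,\dots,n\}$ for $s_i$.
> 2. Let $\bar t$ be the average of the first $d+3$ reports, and let $u_1,\dots,u_{d+2}$ be their contrasts. Draw $\theta$ uniformly from $[0,\pi/2]$.
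> 3. For $i\in S$, fix a set $S_i\subset S\setminus\{i\}$ of $d+4$ agents. Let $\bar s$ be the average of their reports, and let $x_0,\dots,x_{d+2}$ be the contrasts. Put
> $$z_\ell=x_\ell\cos\theta+u_\ell\sin\theta,\qquad W=\sum_{\ell=1}^{d+2}z_\ell z_\ell^\top,\qquad \hat K=x_0x_0^\top W^{-1},$$
> with $\hat K=0$ if $W$ is singular. Set $Y_i=\bar s+\hat K(\bar s-\bar t)$, and charge it to an agent of $S\setminus(S_i\cup\{i\})$.
> 4. For $i\notin S$, set $Y_i=r_n$ and charge it to agent $n-1$.
> 5. Pay according to (3).

**Lemma 3.2.** *Under truth-telling, $\hat K$ is integrable, is independent of $(s_i,\bar s,\bar t)$, and has mean $K$.*

*Proof.* Contrasts cancel all terms common to a group, including those that involve $\mu$. By orthogonal invariance of Gaussian samples, the vectors $x_\ell\sim\mathcal N(0,T)$ and $u_\ell\sim\mathcal N(0,\kappa T\kappa^\top)$ are mutually independent, and are independent of $(s_i,\bar s,\bar t)$. By (2), given $\theta$, the $z_\ell$ are independent centered Gaussians with covariance
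$$C_\theta=(\cos^2\theta\,I+\sin^2\theta\,\kappa^2)\,T.$$

For $\nu\ge d+2$ independent $\mathcal N(0,C)$ vectors in $\mathbb R^d$, the inverse of the sum of their outer products has mean $C^{-1}/(\nu-d-1)$ [10, Sect. 3.2]. Hence $\mathbb E[W^{-1}\mid\theta]=C_\theta^{-1}$. This is bounded in $\theta$, and $\|W^{-1}\|\le\operatorname{Tr}W^{-1}$, so $W^{-1}$ is integrable. Since $x_0$ is independent of $W$, the matrix $\hat K$ is integrable and
$$\mathbb E\hat K=\frac2\pi\int_0^{\pi/2}TC_\theta^{-1}\,d\theta=\frac2\pi\int_0^{\pi/2}(\cos^2\theta\,I+\sin^2\theta\,\kappa^2)^{-1}\,d\theta .$$
Diagonalize $\kappa$. For an eigenvalue $\lambda>0$, the substitution $v=\tan\theta$ turns the last expression into $\frac2\pi\int_0^\infty\frac{dv}{1+\lambda^2v^2}=\frac1\lambda$. So $\mathbb E\hat K=\kappa^{-1}$. ∎

*Proof of Theorem 3.1.* Since $|S|\ge d+6$, the agents required in step 3 exist. For $i\notin S$, equation (1) gives $\mathbb E[Y_i\mid s_i]=t_i$. For $i\in S$, put $\delta=s_i-m$. Then $\mathbb E[\bar s\mid s_i]=m+\kappa\delta$ and $\mathbb E[\bar t\mid s_i]=m+\kappa^2\delta$. By Lemma 3.2,
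$$\mathbb E[Y_i\mid s_i]=m+\kappa\delta+K(\kappa-\kappa^2)\delta=s_i .$$
This is condition 2 of Lemma 2.4. Condition 1 follows from Lemma 3.2 and the finiteness of Gaussian moments. Condition 3 holds because $t_2$ is a nondegenerate Gaussian given $s_1$. ∎

## 4 The Masking Mechanism

Algorithm 1 loses $d+3$ signals, and its population grows with $d$. Our main theorem removes both costs.

### 4.1 Three Agents Suffice

**Theorem 4.1.** *For Gaussian common priors on $\mathbb R^d$, every $n\ge3$ and every $\varepsilon\in(0,1)$, there is a minimal mechanism with continuous questions that is informed truthful and exact. The average of the truthful reports always equals the average of the signals. With probability at least $1-\varepsilon$, every agent is asked for his signal itself.*

To see the idea, take $d=1$. By (1), $Ks_j+b$ would be a valid proxy for $s_i$ if the mechanism knew $K$ and $b$. Suppose agent $j$ is asked for $r_j=s_j+\zeta K$, where $\zeta$ is a random sign hidden from agent $i$. Averaged over the sign, $\zeta r_j^2/2$ equals $Ks_j$. A third agent can subtract $\zeta K$ from his own signal, so that the sum is unchanged. The full construction must do this for all agents at once, and must also make each agent want to include his own offset.

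We give it in a form that covers regression. Suppose each agent $i$ has a nonempty set of peers $J_i\subset[n]\setminus\{i\}$ satisfying two conditions.

**(A)** There are matrices $A_{ij}(P)$ and vectors $b_{ij}(P)$ with $\sum_{j\in J_i}\mathbb E[A_{ij}s_j+b_{ij}\mid s_i]=s_i$.

**(B)** For each $j\in J_i$ there is $w^{ij}\in\mathbb R^n$ with $w^{ij}_i=0$, $w^{ij}_j=1$ and $\sum_hw^{ij}_h\phi_h=0$.

Let $g=g(P)\in\mathbb R^L$ list the entries of these matrices and vectors in fixed positions. Write $[A_{ij},a,a']$ and $[b_{ij},a]$ for the positions of $(A_{ij})_{aa'}$ and $(b_{ij})_a$. The agents know $g$, while the mechanism knows only the positions.

> **Algorithm 2** The masking mechanism
>
> 1. Let $\rho=\varepsilon/(L\sum_i|J_i|)$. For each $i$ and $j\in J_i$, draw $\zeta^{ij}\in\{-1,0,1\}^L$. All coordinates are independent, and each takes the values $1$ and $-1$ with probability $\rho/2$ apiece.
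> 2. Show agent $h$ the label $q_h=\sum_i\sum_{j\in J_i}w_h^{ij}\zeta^{ij}$, and ask him for $s_h+\langle q_h,g\rangle\mathbf 1$.
> 3. For each $i$ and $j\in J_i$, write $\zeta=\zeta^{ij}$ and $o=q_j-\zeta$. Put
> $$H_{\ell\ell}=\frac{\zeta_\ell^2-\rho}{\rho(1-\rho)},\qquad H_{\ell\ell'}=\frac{\zeta_\ell\zeta_{\ell'}}{2\rho^2}\quad(\ell\ne\ell'),\qquad D_\ell=\frac{\zeta_\ell}{2\rho}-\sum_{\ell'}H_{\ell\ell'}o_{\ell'} .$$
> Define $Y_{ij}\in\mathbb R^k$ by
> $$(Y_{ij})_a=\sum_{a'=1}^kD_{[A_{ij},a,a']}\,r_{j,a'}^2+\frac{r_{j,1}}{\rho}\left(\zeta_{[b_{ij},a]}+\frac{\langle q_i,\zeta\rangle}{|J_i|}\right).$$
> 4. Set $Y_i=\sum_{j\in J_i}Y_{ij}$, charge $Y_{ij}$ to an agent other than $i$ and $j$, and pay according to (3).

**Lemma 4.2.** *Fix $s\in\mathbb R$ and $o,g\in\mathbb R^L$. Draw $\zeta$ as in step 1, and let $r=s+\langle o+\zeta,g\rangle$. Then $\mathbb E[\zeta_\ell r]=\rho g_\ell$ and $\mathbb E[D_\ell r^2]=g_\ell s$.*

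*Proof.* Write $r=u+\langle\zeta,g\rangle$ with $u=s+\langle o,g\rangle$. The coordinates of $\zeta$ are independent, their odd moments vanish, and their second and fourth moments equal $\rho$. This gives the first identity. Expanding $r^2$ gives
$$\mathbb E[\zeta_\ell r^2]=2\rho ug_\ell,\qquad \mathbb E[(\zeta_\ell^2-\rho)r^2]=\rho(1-\rho)g_\ell^2,\qquad \mathbb E[\zeta_\ell\zeta_{\ell'}r^2]=2\rho^2g_\ell g_{\ell'}\quad(\ell\ne\ell').$$
Thus $\mathbb E[H_{\ell\ell'}r^2]=g_\ell g_{\ell'}$ for all $\ell,\ell'$. It follows that $\mathbb E[D_\ell r^2]=g_\ell u-g_\ell\langle o,g\rangle=g_\ell s$. ∎

**Proposition 4.3.** *Let $n\ge3$. Suppose (A) and (B) hold, and every prior in the family has a joint density and finite third moments. Then Algorithm 2 is informed truthful, and truthful reports satisfy $\sum_h\phi_hr_h^\top=\sum_h\phi_hs_h^\top$. All labels are zero with probability at least $1-\varepsilon$.*

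*Proof.* By (B), $\sum_h\phi_h\langle q_h,g\rangle=0$, which gives the identity. A union bound shows that all $\zeta^{ij}$ vanish with probability at least $1-\varepsilon$.

We now apply Lemma 2.4. The seed takes finitely many values, and $Y_{ij}$ is a polynomial of degree at most two in $r_j$ alone. The charging rule is therefore valid, and finite third moments give condition 1. The joint density gives condition 3.

For condition 2, fix $j\in J_i$. Condition on all signals and on the whole seed except $\zeta^{ij}$. This fixes $q_i$, because $w_i^{ij}=0$. It also fixes $o$, because $w_j^{ij}=1$. Applying Lemma 4.2 to each coordinate of $r_j$ shows that the conditional mean of $Y_{ij}$ is
$$A_{ij}s_j+b_{ij}+\frac{\langle q_i,g\rangle}{|J_i|}\mathbf 1 .$$
Take the expectation given $(q_i,s_i)$ and sum over $j$. The seed is independent of the signals, so (A) gives $\mathbb E[Y_i\mid q_i,s_i]=s_i+\langle q_i,g\rangle\mathbf 1$. This is the requested answer. ∎

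*Proof of Theorem 4.1.* Take $J_1=J_2=\{3\}$, and $J_i=\{1\}$ for $i\ge3$. By (1), condition (A) holds with $A_{ij}=K$ and $b_{ij}=b$. Let $g$ list the entries of $K$ and $b$ once, so that $L=d^2+d$ and $g$ is continuous in $P$. Condition (B) holds with
$$w^{13}=e_3-e_2,\qquad w^{23}=e_3-e_1,\qquad w^{i1}=e_1-e_2\quad(i\ge3).$$
Apply Proposition 4.3. ∎

**Remark 4.4.** Suppose one asks only that oblivious equilibria have strictly lower *welfare*, as in the abstract of [7]. Then in Theorems 3.1 and 4.1 we can drop $\gamma$ and instead fine agent 3 one unit when $r_1=r_2$. The fine affects nobody's incentives. Welfare becomes $-\Pr[r_1=r_2]$, which is zero under truth-telling.

In an oblivious equilibrium, agents 1 and 2 report $\mathbb E[Y_1\mid q_1]$ and $\mathbb E[Y_2\mid q_2]$. In Algorithm 1 these are equal. In Theorem 4.1, swapping $\zeta^{13}$ with $\zeta^{23}$ and negating every $\zeta^{i1}$ shows that $(q_1,q_3,\zeta^{13})$ and $(q_2,q_3,\zeta^{23})$ have the same law. The two agents therefore tie whenever $q_1=q_2=0$, and welfare is at most $-(1-\varepsilon)$.

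**Remark 4.5.** Beyond a density and third moments, the proof of Theorem 4.1 uses only that $\mathbb E[s_j\mid s_i]$ is an invertible affine function of $s_i$. Such linearity is typical of conjugate exponential families [3]. The mechanism thus also applies, with reports in $\mathbb R^d$, to the families that meet these conditions. This is another direction proposed in [7].

### 4.2 Fixed Questions

**Theorem 4.6.** *For Gaussian common priors on $\mathbb R^d$ and $n\ge d+4$, there is a deterministic minimal mechanism with fixed continuous questions that is informed truthful and exact.*

Here the mechanism decodes the offsets by least squares, using the following standard bias correction.

**Lemma 4.7.** *Let $r_j=\Theta^\top x_j+\epsilon_j$ for $j=1,\dots,N$. Suppose the known vectors $x_j$ span $\mathbb R^R$, that $N>R$, and that the $\epsilon_j$ are independent $\mathcal N(0,T)$ with $T$ unknown. Then every polynomial of degree at most two in the entries of $\Theta$ has an unbiased estimator that is a polynomial of degree at most two in the $r_j$.*

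*Proof.* Let $X$ have rows $x_j^\top$. The least squares estimator $\hat\Theta$ is linear and unbiased, and
$$\mathbb E[\hat\Theta_{au}\hat\Theta_{a'u'}]=\Theta_{au}\Theta_{a'u'}+((X^\top X)^{-1})_{aa'}T_{uu'} .$$
The sum of the outer products of the residuals, divided by $N-R$, is a quadratic unbiased estimator of $T$. Use it to subtract the last term. ∎

*Proof of Theorem 4.6.* Let $G=[K\ \ b]\in\mathbb R^{d\times(d+1)}$. Put $v_j=(j,j^2,\dots,j^{d+1})^\top$ and $q_j=v_j-\frac1n\sum_hv_h$. Ask agent $j$ for $s_j+Gq_j$. Since $\sum_jq_j=0$, the mechanism is exact.

Given $(\mu,s_i)$, the other truthful reports follow the linear model $r_j=\mu+Gq_j+\epsilon_j$. Its design has $n-1\ge d+3$ rows $(1,q_j^\top)$, and has full column rank $d+2$ by the Vandermonde determinant. Let $Y_i$ be the estimator of $K\mu+b+Gq_i$ from Lemma 4.7. By (1),
$$\mathbb E[Y_i\mid s_i]=Kt_i+b+Gq_i=s_i+Gq_i .$$
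Each monomial of $Y_i$ involves at most two agents. As $n\ge4$, it can be charged to an agent other than these and $i$. The truthful reports are jointly nondegenerate Gaussian, so Lemma 2.4 applies. ∎

## 5 Impossibility Results

Theorem 5.1 of [7] rules out mechanisms that ask every agent for his signal. We extend its indistinguishability argument to arbitrary continuous questions, including private random ones.

**Theorem 5.1.** *For Gaussian common priors on $\mathbb R^d$, a minimal mechanism with continuous questions is not strictly truthful in any of the following cases:*

1. *it is exact and $n\le2$;*
2. *it is fully revealing;*
3. *it is exact and asks all agents the same fixed question.*

So Theorem 4.1 uses the fewest possible agents, and $\varepsilon$ cannot be zero. The next two lemmas also apply to the regression priors of Section 6.

**Lemma 5.2 (Rigidity).** *Consider an exact minimal mechanism with continuous questions. Each map $\pi_i(q_i,P,\cdot)$ is injective. Moreover, for every seed and all priors $P,P'$, there are shifts $c_1,\dots,c_n\in\mathbb R^k$ with $\sum_i\phi_ic_i^\top=0$ and*
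$$\pi_i(q_i,P,s)=\pi_i(q_i,P',s+c_i)\quad\text{for all } i \text{ and } s. \tag{4}$$
*The shift $c_i$ depends on the seed only through $q_i$.*

*Proof.* Fix the seed, and write $f_i^P=\pi_i(q_i,P,\cdot)$. Changing $s_i$ alone changes $\sum_j\phi_js_j^\top$, so exactness makes $f_i^P$ injective. By invariance of domain, a continuous injection $\mathbb R^k\to\mathbb R^k$ has an open image [5, Theorem 2B.3]. Call this image $U_i^P$.

Write $P\sim P'$ if $U_i^P\cap U_i^{P'}\ne\emptyset$ for every $i$. In that case, exactness gives
$$\sum_i\phi_i\left((f_i^{P'})^{-1}(r_i)-(f_i^P)^{-1}(r_i)\right)^\top=0$$
whenever each $r_i$ lies in $U_i^P\cap U_i^{P'}$. Varying one $r_i$ at a time shows that the $i$-th difference is a constant $c_i$. Therefore
$$\{s:f_i^P(s)\in U_i^{P'}\}=\{s:f_i^P(s)=f_i^{P'}(s+c_i)\}.$$
The left side is nonempty and open, and the right side is closed, so both equal $\mathbb R^k$. Thus $P\sim P'$ implies (4), and hence $U_i^P=U_i^{P'}$ for all $i$. In particular, $\sim$ is an equivalence relation.

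Its classes are open, because $f_i^{P'}(0)\in U_i^P$ for $P'$ near $P$. The parameter space is connected, so there is only one class. Finally, (4) and injectivity determine $c_i$ from $q_i$. ∎

**Lemma 5.3.** *In Lemma 5.2, fix $P,P'$ and suppose that $q_1$ determines all the shifts. Suppose also that for each label $q_1$ there is an invertible affine map $\psi$ such that, for all $s$,*
$$\operatorname{Law}_P(\mathbf s_{-1}+\mathbf c_{-1}\mid s_1=s)=\operatorname{Law}_{P'}(\mathbf s_{-1}\mid s_1=\psi(s)).$$
*If $\psi$ differs from the map $s\mapsto s+c_1$ for every label, then the mechanism is not strictly truthful.*

*Proof.* By (4), agent 1 with a given label has the same belief about $(\omega,\mathbf r_{-1})$ at $(P,s)$ as at $(P',\psi(s))$. He therefore has the same best responses.

Suppose the mechanism is strictly truthful. Then for almost every label, under both priors, the truthful answer is the unique best response at Lebesgue-almost every signal. Fix such a label. Since $\psi$ and its inverse preserve null sets,
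$$\pi_1(q_1,P',\psi(s))=\pi_1(q_1,P,s)=\pi_1(q_1,P',s+c_1)$$
for almost every $s$. Injectivity gives $\psi(s)=s+c_1$ almost everywhere, and hence everywhere. This is a contradiction. ∎

*Proof of Theorem 5.1.* In case 2, all shifts vanish, since $(P,\mathbf s)$ and $(P',\mathbf s+\mathbf c)$ produce the same reports. In case 3, the shifts are equal and sum to zero, so again they vanish. The same holds when $n=1$. In these cases take $P=(0,I,I)$ and $P'=(e_1,I,I)$. The posterior mean is $(s_1+m)/2$, and the posterior covariances agree. So Lemma 5.3 applies with $\psi(s)=s-e_1$.

It remains to treat $n=2$. Here $c_2=-c_1$, so $q_1$ determines both shifts. For $a\in(0,1)$, let
$$P_a=\Big(0,\ \tfrac{a}{1-a^2}I,\ \tfrac1{1+a}I\Big).$$
Under $P_a$, the law of $s_2$ given $s_1=s$ is $\mathcal N(as,I)$. Take $P=P_a$ and $P'=P_{a'}$ with $a\ne a'$. Then Lemma 5.3 applies with $\psi(s)=(as-c_1)/a'$, which is not a translation. ∎

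## 6 Linear Regression

Put $p=d+1$, and let $\Phi\in\mathbb R^{n\times p}$ be the public design matrix, with rows $\phi_i^\top$. A *Gaussian linear prior* is a triple $P=(\beta_0,\Sigma,\tau^2)$ with $\Sigma$ positive definite and $\tau^2>0$. The state is $\beta\sim\mathcal N(\beta_0,\Sigma)$, and the signals are $y_i=\phi_i^\top\beta+\epsilon_i$ with independent errors $\epsilon_i\sim\mathcal N(0,\tau^2)$. Given $y_i$, the state is Gaussian with precision $\Sigma^{-1}+\phi_i\phi_i^\top/\tau^2$, and its mean $\beta_i$ satisfies
$$(\Sigma^{-1}+\phi_i\phi_i^\top/\tau^2)\,\beta_i=\Sigma^{-1}\beta_0+\phi_iy_i/\tau^2. \tag{5}$$

We assume that $\Phi$ is in *general position*: any $\min(n,p)$ of its rows are linearly independent. This holds almost surely for independent features whose law gives no mass to a hyperplane through the origin. The proof of [7, Theorem 6.6] relies on the same kind of independence.

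### 6.1 Masking Mechanisms for Gaussian Linear Prior

**Theorem 6.1.** *For $n\ge d+3$ and $\varepsilon\in(0,1)$, there is a minimal mechanism with continuous questions that is informed truthful and exact. Least squares on the truthful reports always equals least squares on the signals. With probability at least $1-\varepsilon$, every agent is asked for his signal itself.*

*Proof.* Let $J_i$ be any $p$ agents other than $i$, and write $\phi_i=\sum_{j\in J_i}\alpha_{ij}\phi_j$. Put
$$m_i=\phi_i^\top\beta_0,\qquad \kappa_i=\frac{\phi_i^\top\Sigma\phi_i}{\phi_i^\top\Sigma\phi_i+\tau^2}>0.$$
Then
$$\mathbb E\Big[\sum_{j\in J_i}\alpha_{ij}y_j\ \Big|\ y_i\Big]=\mathbb E[\phi_i^\top\beta\mid y_i]=m_i+\kappa_i(y_i-m_i).$$
So (A) holds with $A_{ij}=\alpha_{ij}/\kappa_i$ and $b_{ij}=(1-1/\kappa_i)m_i/p$, both continuous in $P$.

Since $n-2\ge p$, the vector $\phi_j$ is a linear combination of the features of agents other than $i$ and $j$. This gives (B). Apply Proposition 4.3. ∎

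**Theorem 6.2.** *For $n\ge(d+2)(d+5)/2$, there is a deterministic minimal mechanism with fixed continuous questions that is informed truthful and exact.*

*Proof.* Let $\Gamma=\tau^2\Sigma^{-1}$ and $\xi=\Gamma\beta_0$. Let $g$ list the upper-triangular entries of $\Gamma$ and the entries of $\xi$. It has length $L=p(p+3)/2$, and the hypothesis says that $n\ge p+L+2$.

Equation (5) rearranges to $\Gamma\beta_i-\xi=\phi_i(y_i-\phi_i^\top\beta_i)$. Hence
$$y_i=\mathbb E\left[\phi_i^\top\beta+\frac{\phi_i^\top(\Gamma\beta-\xi)}{\|\phi_i\|^2}\ \middle|\ y_i\right]. \tag{6}$$

Each feature vector lies in the span of the others, so some $w\in\ker\Phi^\top$ has no zero entry. Choose $Q\in\mathbb R^{n\times L}$ with independent columns orthogonal to $w$ and to the columns of $\Phi$. Let $q_j^\top$ be its rows, and ask agent $j$ for $y_j+q_j^\top g$. Since $\Phi^\top Q=0$, the mechanism is exact.

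The matrix $[\Phi\ \ Q]$ has full column rank. Its column space is orthogonal to $w$, and so contains no $e_i$. It therefore keeps full column rank when row $i$ is deleted.

Given $(\beta,y_i)$, the other $n-1>p+L$ truthful reports follow the model $r_j=\phi_j^\top\beta+q_j^\top g+\epsilon_j$. The expression inside (6), plus $q_i^\top g$, is a known quadratic polynomial in $(\beta,g)$. Let $Y_i$ be its estimator from Lemma 4.7. Then $\mathbb E[Y_i\mid y_i]=y_i+q_i^\top g$. Charge the monomials as in Theorem 4.6, and apply Lemma 2.4. ∎

### 6.2 Impossibility Results for Gaussian Linear Prior

**Theorem 6.3.** *For every design in general position, a minimal mechanism with continuous questions is not strictly truthful if it is exact and $n\le d+2$, or if it is fully revealing.*

*Proof.* If $n\le p$, then $\Phi^\top\mathbf c=0$ forces all shifts in Lemma 5.2 to vanish. They also vanish if the mechanism is fully revealing. In either case take $P=(0,I,1)$ and $P'=(\phi_1,I,1)$. By (5), Lemma 5.3 applies with $\psi(y)=y-1$.

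Now let $n=p+1$. Deleting the first row of $\Phi$ leaves an invertible matrix $\Phi_{-1}$. Write $\phi_1=\Phi_{-1}^\top\alpha$. Then $\Phi^\top\mathbf c=0$ gives $\mathbf c_{-1}=-c_1\alpha$, so $q_1$ determines all shifts.

In the coordinates $\eta=\Phi_{-1}\beta$, we have $y_1=\alpha^\top\eta+\epsilon_1$ and $\mathbf y_{-1}=\eta+\boldsymbol\epsilon_{-1}$. For $\tau^2<1$ close to $1$, the matrix
$$\frac{I}{1-\tau^2}-\frac{\alpha\alpha^\top}{\tau^2}$$
is positive definite. Give $\eta$ the centered Gaussian prior with this precision. Its posterior covariance given $y_1$ is then $(1-\tau^2)I$, so
$$\operatorname{Law}(\mathbf y_{-1}\mid y_1=y)=\mathcal N(ay\,\alpha,\ I),\qquad a=\frac{1-\tau^2}{\tau^2}.$$
Two such values of $\tau^2$ give priors $P,P'$ with $a\ne a'$. Lemma 5.3 applies with $\psi(y)=(ay-c_1)/a'$, which is not a translation. ∎

## 7 Future Work

Our bounds are tight when questions may be private and random. With fixed questions, the least population for exact mean estimation lies between $3$ and $d+4$, and we do not know whether it must grow with $d$. We also do not know whether the two questions of Section 3 suffice for a population independent of $d$. Finally, the coefficients in Algorithm 2 grow as $\varepsilon$ shrinks. It would be useful to find the best tradeoff between the chance of full revelation and the variance of the payments.
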